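# Instance-Optimal Thinning

Claude

*Autonomous unpublished manuscript*

## Abstract

Thinning replaces a dataset with a few representative points, and it provably outperforms uniform subsampling when a kernel matrix is approximately low-rank. Existing guarantees do not say whether anything other than low rank can make a dataset compressible. They also depend on the magnitude of a hand-designed kernel, which for attention is exponential in the query and key norms. We prove that low rank is necessary as well as sufficient. For every fixed collection of datapoints and queries, a single low-rank residual determines the error of the best unbiased coreset, up to a logarithmic factor in size. Moreover, if summaries of *any* form beat the Monte Carlo rate polynomially, the residual must decay accordingly. We then give one algorithm that attains this benchmark with no kernel and no boundedness or incoherence assumption. Applied to an arbitrary attention matrix, it keeps $\widetilde O(r)$ of $n$ tokens and matches every such compression rate on all but an $O(\delta)$ fraction of the queries. It reads $\widetilde O(nr/\delta)$ attention scores, which is optimal up to logarithmic factors.

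## 1 Introduction

This paper asks which datasets can be thinned and how quickly. Modern thinning algorithms summarize a dataset far more accurately than a uniform subsample of the same size (Phillips & Tai, 2020; Dwivedi & Mackey, 2024). Carrell et al. (2025) traced this advantage to approximate low rank and used it to approximate attention in transformers. Their theory gives a sufficient condition, and it controls error through a kernel supplied by the user. For attention, the bound grows exponentially with the largest query and key norms, so one large key can make it vacuous even when the attention matrix has rank two.

We prove a converse and remove the kernel. Our results have the following consequence. Fix the queries and keys of an attention layer, with any norms and any mask. Suppose that, for some $\alpha>1/2$ and every $k$, some procedure with unlimited computing power can compress each bounded value vector to $k$ bits with output error $O(k^{-\alpha})$. Then our algorithm, knowing nothing of that procedure, keeps $\widetilde O(r)$ tokens and has root-mean-square error $O(r^{-\alpha})$ over 99% of the queries. In dimension $d$ it runs in $\widetilde O(dnr+r^\omega)$ time.

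Sec. 2 defines weighted thinning and two measures of approximate rank. Sec. 3 shows that these measures characterize the best achievable error. Sec. 4 presents PilotThin, which attains that error from a small sample of queries. Sec. 5 applies PilotThin to attention and proves that it reads a near-optimal number of scores. Related work is discussed alongside each result, and the proofs are in the appendices.

**Notation.** Let $[n]\triangleq\{1,\dots,n\}$. We write $\|\cdot\|$ for the Euclidean norm and $\|x\|_{\mathbf M}^2\triangleq x^\top\mathbf Mx$. The largest absolute entry and largest row norm of a matrix are $\|\cdot\|_{\max}$ and $\|\cdot\|_{2,\infty}$. For an event $\mathcal E$, $\mathbb E_{\mathcal E}[X]\triangleq\mathbb E[X\mathbf 1_{\mathcal E}]$. The letter $C$ denotes a universal constant, $0/0\triangleq0$, and $\widetilde O$ hides factors polylogarithmic in $n$, $1/\delta$ and $1/\zeta$. Runtimes count real arithmetic operations. The exponent $\omega\in(2,3]$ is any for which $s\times s$ matrices can be multiplied in $O(s^\omega)$ time. One may take $\omega=3$, or any $\omega>9/4$ (OpenAI, 2026).

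## 2 Weighted Thinning

We describe a dataset by what each of its points contributes to each query.

**Definition 1 (Profiles and coresets).** Each query $q$ assigns a number $a_j(q)$ to each datapoint $j\in[n]$, and $a(q)\in\mathbb R^n$ is its *profile*. Queries have a distribution $\mathbb Q$, and each $a_j$ lies in $L^2(\mathbb Q)$, whose norm is $\|\cdot\|_{\mathbb Q}$. Given values $v\in\mathbb R^n$, a *coreset of size $m$* is a vector $w\in\mathbb R^n$ with at most $m$ nonzero entries. Its error is $\|\sum_j(w_j-v_j)a_j\|_{\mathbb Q}$. When there are finitely many queries, we also measure error in the maximum norm $\|\cdot\|_\infty$.

The thinning algorithms of Carrell et al. (2025) correspond to uniform probability vectors $v$ and $w$. Tab. 1 shows that Def. 1 covers both of their quality measures, the maximum mean discrepancy (MMD) and the kernel max seminorm (KMS).

**Table 1: Examples of profiles.** Here $\mathbf K$ is the matrix of a kernel $\mathbf k$ on datapoints $z_1,\dots,z_n$.

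| Task | Query $q$ | $a_j(q)$ | Norm |
|---|---|---|---|
| MMD | Gaussian process $f$ with covariance $\mathbf k$ | $f(z_j)$ | $L^2(\mathbb Q)$ |
| KMS | index $i$ | $\mathbf K_{ij}$ | maximum |
| Risk estimation | model parameter $\theta$ | loss of $\theta$ on $z_j$ | either |
| Attention | query vector | softmax weight of token $j$ | either |

We measure approximate rank by the distance from the functions $a_j$ to a common subspace.

**Definition 2 (Width and residual).** With minima over subspaces $U\subseteq L^2(\mathbb Q)$ of dimension at most $r$, let

$$\mathsf W_r\triangleq\min_U\max_j\operatorname{dist}(a_j,U),\qquad \mathsf R_r\triangleq\min_U\sum_j\operatorname{dist}(a_j,U),\qquad \rho_r\triangleq\frac{\mathsf R_r}{\sqrt r}.$$

For a finite query set, $\mathsf W_r^\infty$ is the supremum of $\mathsf W_r$ over all distributions $\mathbb Q$.

The residual $\mathsf R_r$ is the objective of robust subspace approximation (Clarkson & Woodruff, 2015). For MMD, $\mathsf W_r^2$ is the least value of $\|\mathbf K-\mathbf K'\|_{\max}$ over $0\preceq\mathbf K'\preceq\mathbf K$ of rank at most $r$, so $\mathsf W_r^2\le\lambda_{r+1}(\mathbf K)$.

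Any inner product representation of the profiles already yields approximate low rank. Suppose $a_j(q)=\langle u(q),\phi_j\rangle$, and project each $\phi_j$ onto the top $r$ eigenvectors of $\mathbb E[u(q)u(q)^\top]$. The next eigenvalue is at most $\mathbb E\|u(q)\|^2/r$, so one subspace $U$ of dimension at most $r$ satisfies

$$\operatorname{dist}(a_j,U)\le\|\phi_j\|\sqrt{\mathbb E\|u(q)\|^2/r}\quad\text{for all }j.\tag{1}$$

## 3 Thinning Requires Low Rank

### 3.1 Worst-case inputs

We start in the setting of Carrell et al. (2025), where the input is an arbitrary subset $S$ of the $n$ datapoints. The least error that can be guaranteed with $m$ weighted input points is

$$\mathrm{Opt}_m\triangleq\max_{\emptyset\ne S\subseteq[n]}\ \min_{w}\ \Big\|\frac1{|S|}\sum_{j\in S}a_j-\sum_jw_ja_j\Big\|_{\mathbb Q},$$

where $w$ ranges over coresets of size $m$ supported in $S$. Define $\mathrm{Opt}_m^\infty$ in the same way with the maximum norm. Our first result is proved in App. B.

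**Theorem 1 (Width characterizes thinning).** *For every family of profiles and every $m\ge1$,*

$$\mathrm{Opt}_m\ge\frac{\mathsf W_{41m}}{26\sqrt m}\qquad\text{and}\qquad\mathrm{Opt}_{4m}\le\sqrt2\,\frac{\mathsf W_m}{\sqrt m}.$$

*If there are $N$ queries, then also*

$$\mathrm{Opt}^\infty_m\ge\frac{\mathsf W^\infty_{41m}}{26\sqrt m}\qquad\text{and}\qquad\mathrm{Opt}^\infty_{4m}\le2\sqrt{\log(2N)}\,\frac{\mathsf W^\infty_m}{\sqrt m}.$$

*Both upper bounds are attained by probability weights.*

Thus, for every kernel, the best MMD guarantee is the Monte Carlo rate $m^{-1/2}$ times the width, up to constants in error and size. The KMS guarantee of Carrell et al. (2025, Thm. 1) has order $\sqrt{\log N}/m$ and holds with no rank assumption, but it too can be explained by low rank. Indeed, (1) gives $\mathsf W_m^\infty\le\|\mathbf K\|_{\max}/\sqrt m$, and Thm. 1 then returns the same order.

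The lower bounds use a volume argument related to those of Lovász et al. (1986) and Li & Siegel (2024). The upper bounds use rounding ideas from Deville & Tillé (2004), Levy et al. (2017) and Bansal (2019). Spectral upper bounds for weighted kernel quadrature are well known (Bach, 2017; Hayakawa et al., 2022), and Matoušek et al. (2020) characterize hereditary discrepancy, which governs unweighted halving, up to logarithmic factors.

### 3.2 Fixed inputs

Thm. 1 is governed by the hardest small subset of the data. We now keep the whole dataset and the query distribution fixed and vary only the values. Some variation is needed for a converse: if the functions $a_j$ come in opposite pairs, their sum is zero whatever the rank. We consider two benchmarks.

**Definition 3 (Compression benchmarks).**

- The *optimal unbiased error* $\mathsf U_m$ is the infimum of $\varepsilon$ such that each $v\in\{\pm1\}^n$ has a random coreset $w$ of size $m$ with $\mathbb Ew=v$ and $\mathbb E\|\sum_j(w_j-v_j)a_j\|_{\mathbb Q}^2\le\varepsilon^2$.
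- The *optimal $k$-bit error* $\varepsilon_k$ is the infimum of $\varepsilon$ for which some random set $\mathcal H\subset L^2(\mathbb Q)$ of at most $2^k$ functions satisfies $\mathbb E\min_{h\in\mathcal H}\|h-\sum_jv_ja_j\|_{\mathbb Q}^2\le\varepsilon^2$ for every $v\in\{\pm1\}^n$.

The second benchmark covers every way of storing $v$ in $k$ bits, including eviction, merging, quantization and sketching. The set $\mathcal H$ lists the answer functions of the $2^k$ memory states for a given random seed. Both benchmarks allow full knowledge of the profiles and unlimited computation. Our main structural result, proved in App. C, ties both to the residual.

**Theorem 2 (Compressibility implies low rank).** *For every family of profiles and all integers $r,k\ge1$ and $m\in[n]$,*

$$\mathsf U_{4r}\le2\rho_r,\tag{2}$$

$$\rho_{64\lceil2m\log(en/m)\rceil}\le\mathsf U_m,\tag{3}$$

$$\rho_{64k}\le4\sum_{t\ge0}2^{t/2}\,\varepsilon_{2^tk}.\tag{4}$$

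Bounds (2) and (3) identify $\rho_r$ with the optimal unbiased error on every instance, up to a logarithmic factor in size. They require no regularity in how the error decays.

Bound (4) applies to summaries of any form. If $\varepsilon_k\le Bk^{-\alpha}$ for all $k$ and some $\alpha>1/2$, then

$$\rho_{64k}\le\frac{4B}{1-2^{1/2-\alpha}}\,k^{-\alpha}.\tag{5}$$

Conversely, the coresets behind (2) have weights of magnitude at most $2n$. Rounding them to multiples of $\zeta$ gives a summary with $O(r\log(n/\zeta))$ bits and error at most $2\rho_r+\zeta\mathsf R_0$. Hence, at polynomial rates faster than Monte Carlo, *compressibility by any method, compressibility by coresets and approximate low rank are equivalent* up to logarithmic factors.

The sum in (4) cannot be replaced by its first term. Let $a_j=(g_0+g_j)/n$ for independent standard Gaussians $g_0,\dots,g_n$. Storing $\sum_jv_j$ takes $O(\log n)$ bits and gives error $n^{-1/2}$. Yet for $v=\mathbf 1$, every estimate based on $m\le n/2$ profile entries has error at least $\frac12(m+1)^{-1/2}$, because $g_0$ retains conditional variance $1/(m+1)$.

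The proof of Thm. 2 combines a regularized form of the change of density of Lewis (1978) with the chaining method of Dudley (1967). Lewis's density is a classical tool for sparsifying sums of segments in a space of fixed dimension (Bourgain et al., 1989). Regularization lets us use it to extract an approximate dimension from a compression guarantee. The threshold $\alpha=1/2$ has an analogue in the comparison between function values and general linear measurements by Krieg & Ullrich (2021).

## 4 Thinning Without a Kernel

The coresets of Thm. 2 are built from complete knowledge of the profiles, which for attention costs as much as the exact computation. We now attain the same error from a few sampled profiles. We allow vector values $V_1,\dots,V_n\in\mathbb R^d$, stored as the rows of $\mathbf V$. The algorithm returns compressed values $\widetilde{\mathbf V}$ with few nonzero rows, and a query is answered by $\sum_ja_j(q)\widetilde V_j$.

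**Definition 4 (Ridge Lewis weights).** For vectors $x_1,\dots,x_n$ and $\lambda>0$, the *ridge Lewis weights* $\ell=\ell(\lambda)$ are the unique numbers, positive exactly when $x_j\ne0$, that satisfy

$$\ell_j^2=x_j^\top\Big(\lambda^2\mathbf I+\sum_{k}\frac{x_kx_k^\top}{\ell_k}\Big)^{-1}x_j .$$

These combine $\ell_1$ Lewis weights (Cohen & Peng, 2015) with ridge leverage scores (Alaoui & Mahoney, 2015). Existence and uniqueness are shown in Lem. A.3.

> **Algorithm 1: PilotThin**
>
> **Input:** sampler for profiles, values $\mathbf V$, rank $r$, failure level $\delta$, precision $\zeta$
>
> *// Describe each datapoint by its response to pilot queries*
>
> Set $s\leftarrow\lfloor r/\delta\rfloor$, draw $q_1,\dots,q_s\sim\mathbb Q$ independently, and set $x_j\leftarrow(a_j(q_i))_{i=1}^s$. If every $x_j=0$, return $\mathbf 0$.
>
> *// Choose sampling weights*
>
> For $t=0,\dots,\lceil\log_2(r/\zeta)\rceil$, set $\lambda_t\leftarrow2^{-t}\sum_j\|x_j\|$ and compute $p^t$ with $\ell(\lambda_t)\le p^t\le64\,\ell(\lambda_t)$.
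>
> Set $(\lambda,p)\leftarrow(\lambda_t,p^t)$ for the largest $t$ with $\sum_jp^t_j\le320r$. If there is none, return $\mathbf 0$.
>
> *// Draw two importance samples*
>
> Set $\kappa\leftarrow512\log(s/\delta)$ and $\theta_j\leftarrow\min(1,\kappa p_j)$. Draw all $\xi_j,\xi_j'\sim\mathrm{Bernoulli}(\theta_j)/\theta_j$ independently. If more than $1920\kappa r$ are nonzero, return $\mathbf 0$.
>
> *// Use the first sample to correct the second*
>
> Set $\widehat{\mathbf M}\leftarrow\lambda^2\mathbf I+\sum_j\xi_jx_jx_j^\top/p_j$ and $\mathbf Z\leftarrow\widehat{\mathbf M}^{-1}\sum_j(1-\xi_j')x_jV_j^\top$.
>
> **return** $\widetilde V_j\triangleq\xi_j'V_j+(\xi_j/p_j)\,\mathbf Z^\top x_j$ for $j\in[n]$

In effect, the first sample fits a new profile as a combination of the pilot profiles, whose answers are known exactly. The second sample estimates what that fit misses.

For a measurable set $G$ of queries, write $\rho_r(G)$, $\mathsf U_m(G)$ and $\varepsilon_k(G)$ for the quantities associated with the truncated profiles $a(q)\mathbf 1[q\in G]$. Our main algorithmic result is proved in App. D.

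**Theorem 3 (Quality of PilotThin).** *Fix $\delta\in(0,\frac12]$, $\zeta\in(0,1)$ and an integer $r$ with $\log(1/\delta)\le r\le\delta n$. PilotThin reads $\lfloor r/\delta\rfloor$ profiles, runs in $\widetilde O(dnr/\delta+(r/\delta)^\omega)$ time, and returns at most $Cr\log(r/\delta)$ nonzero rows.*

*Let $q\sim\mathbb Q$ be an independent query. For every $G$ with $\mathbb Q(G)\ge1-\delta$, there is an event $\mathcal E$ of probability at least $1-C\delta$ such that*

$$\mathbb E_{\mathcal E}\Big[\big\|\textstyle\sum_ja_j(q)(\widetilde V_j-V_j)\big\|^2\Big]^{1/2}\le C\,\|\mathbf V\|_{2,\infty}\big(\rho_r(G)+\zeta\,\mathsf R_0\big).$$

The algorithm is not told $G$, and the precision $\zeta$ affects the runtime only through logarithms. Beyond square integrability, the theorem assumes nothing about the profiles.

That generality is the main difficulty. A new query may place weight on datapoints that every pilot query ignored, so the pilot covariance need not approximate the true one. We replace concentration with a stability property (Lem. D.1). Adding a query can only increase each ridge Lewis weight, and the *total* increase is at most the leverage score of that query. These scores sum to $O(r)$, so by exchangeability a new query has expected score $O(r/s)$.

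The final step of Alg. 1 is a regression estimator in the sense of survey sampling (Cassel et al., 1976). Exchangeability is used in a similar way in the analysis of ridge regression by Mourtada & Rosasco (2022). Landmark queries (Xiong et al., 2021) and observed attention scores (Li et al., 2024) are established practical tools for compressing attention. The new ingredients here are the stability property and the optimality guarantee it yields.

## 5 Instance-Optimal Attention

Let $\mathbf S$ be any nonnegative $n\times n$ matrix of *scores* with positive row sums, each entry computable in $O(d)$ time. Attention outputs

$$\mathbf T\triangleq\mathbf P\mathbf V\qquad\text{for}\qquad\mathbf P\triangleq\operatorname{diag}(\mathbf S\mathbf 1)^{-1}\mathbf S .$$

Dot-product attention has $\mathbf S_{ij}=\exp(\langle q_i,k_j\rangle/\sqrt d)$, but masks, positional biases and other score functions are also allowed. We take the profile to be a uniformly random row of $\mathbf P$. Sampling one requires $n$ scores.

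### 5.1 Matching every compression scheme

Rescale so that $\|\mathbf V\|_{2,\infty}\le1$. Run PilotThin with precision $\zeta/\sqrt n$ on the augmented values $(V_j,1)$, and call the output $(\widetilde V_j,\widetilde o_j)$. Let $\widehat T_i$ be the projection onto the unit ball of

$$\frac{\sum_j\mathbf S_{ij}\widetilde V_j}{\sum_j\mathbf S_{ij}\widetilde o_j},$$

or $0$ if the denominator vanishes. The next result is proved in App. E.

**Theorem 4 (Quality of PilotThin attention).** *For $(r,\delta,\zeta)$ as in Thm. 3, computing $\widehat{\mathbf T}$ takes $\widetilde O(nr/\delta)$ scores and $\widetilde O(dnr/\delta+(r/\delta)^\omega)$ time. For every $G\subseteq[n]$ with $|G|\ge(1-\delta)n$, there is a random set $\widehat G\subseteq[n]$ with $\mathbb E|\widehat G|\ge(1-C\delta)n$ and*

$$\mathbb E\Big[\frac1n\sum_{i\in\widehat G}\|\widehat T_i-T_i\|^2\Big]^{1/2}\le C\big(\rho_r(G)+\zeta\big).$$

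*Moreover, $\rho_r(G)$ is at most each of the following:*

1. *$\mathsf U_m(G)$, if $m\in[n]$ and $r\ge64\lceil2m\log(en/m)\rceil$;*
2. *$C_\alpha Br^{-\alpha}$, if $r\ge64$, $\alpha>1/2$ and $\varepsilon_k(G)\le Bk^{-\alpha}$ for all $k$, where $C_\alpha$ depends only on $\alpha$;*
3. *$\|\mathbf P-\mathbf B\|_F/\sqrt r$, for any $\mathbf B$ of rank at most $r$;*
4. *$2e^{2\beta}/r$ for dot-product attention, if all queries and all but at most $r/2$ keys have squared norm at most $\beta\sqrt d$.*

The term $(r/\delta)^\omega$ is dominated whenever $r/\delta\le n^{1/(\omega-1)}$. This covers $r/\delta\le\sqrt n$ with schoolbook multiplication and $r/\delta\le n^{0.79}$ with fast multiplication.

**Table 2: Attention guarantees with about $r$ retained tokens.** We take $\|\mathbf V\|_{2,\infty}=1$ and omit logarithms. The first three rows assume that every query and key has squared norm at most $\beta\sqrt d$.

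| Approximation | Error | Queries covered |
|---|---|---|
| Thinformer (Carrell et al., 2025) | $\sqrt d\,e^{2\beta}/r$ | all |
| Coresets of Liberty et al. (2026) | $\sqrt d\,e^{\beta+o(\beta)}/r$ | all |
| WildCat (Schröder & Mackey, 2026) | $e^{O(\beta)}\times$ Nyström error of a key kernel | all |
| **PilotThin** | $\rho_r$ | all but an $O(\delta)$ fraction, in mean square |

Tab. 2 compares Thm. 4 with prior guarantees. Liberty et al. (2026) and Chen et al. (2026) show that exponential dependence on $\beta$ is unavoidable for the hardest queries and keys. Thm. 4 adapts to the queries and keys actually given. Item 4 recovers Thinformer's rate while tolerating many keys of unbounded norm. Item 3 turns any low-rank approximation of $\mathbf P$, such as the polynomial approximation of Alman & Song (2023), into a guarantee without constructing it. Items 1 and 2 compare PilotThin with all schemes at once.

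The work closest in aim is that of Haverbeck et al. (2026), who characterize a minimax risk for key-value cache compression through the intrinsic compressibility of a cache. To our knowledge, no earlier result gives a converse against arbitrary summaries for each fixed set of queries and keys, or an algorithm that meets such a converse from $\widetilde O(nr/\delta)$ scores. By Thm. 3, our compressed cache also serves future queries drawn from the same distribution as the pilots.

When norm bounds are available, the uniform guarantee can be kept. Clip each entry of $\widehat{\mathbf T}$ to the interval that Thinformer's bound provides. Whenever that bound holds, clipping increases no error and leaves every entry within twice the bound.

### 5.2 The number of scores is optimal

The exceptional queries and the cost $nr/\delta$ are both unavoidable when attention is accessed through its scores. We prove this in App. F.

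**Proposition 1 (Score complexity).** *Let $n$ be even, let $r$ divide $n$, and let $r/n\le\delta\le1/16$. Suppose a randomized adaptive algorithm knows $\mathbf V\in\{0,1\}^{n}$ and reads at most $nr/(1024\delta)$ entries of $\mathbf S$. Then, for some $\mathbf V$ and some positive $\mathbf S$ of rank at most $r+1$, it errs by at least $1/8$ on more than $\delta n$ queries in expectation.*

These instances have $\rho_{r+1}=0$, so Thm. 4 and Prop. 1 agree up to logarithmic factors.

Our results have three limitations. Optimality is for the worst bounded values, and a particular value matrix can be easier. PilotThin modifies the retained values, so its output is not an unweighted subset. Finally, the constants are not optimized and we report no experiments.

## Impact Statement

This work is theoretical. It identifies when a sum over a dataset can be compressed and gives a single algorithm for doing so, which may reduce the cost of long-context inference. The guarantee excludes a small fraction of queries, which matters in applications where rare queries are the important ones.

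## A Appendix Tools

We use three standard facts.

- **Chernoff bounds.** Let $X$ be a sum of independent Bernoulli variables. If $\mathbb EX\le\mu$, then $\mathbb P(X\ge3\mu)\le e^{-\mu}$. If $\mathbb EX\ge\mu$, then $\mathbb P(X\le\mu/2)\le e^{-\mu/8}$.
- **Matrix Chernoff bound** (Tropp, 2012, Thm. 1.1). Take independent positive semidefinite $s\times s$ matrices of norm at most $b$ whose expectations sum to $\mathbf I$. Their sum is $\succeq\mathbf I/2$ with probability at least $1-se^{-1/(8b)}$.
- **Fast leverage scores** (Drineas et al., 2012; Nelson & Nguyen, 2013). Let $\mathbf B\in\mathbb R^{n'\times s}$ have rank $s$ and rows $b_j$. With probability at least $1-\delta'$, all the numbers $b_j^\top(\mathbf B^\top\mathbf B)^{-1}b_j$ can be estimated within a factor of $2$ in $(n's+s^\omega)\operatorname{polylog}(n'/\delta')$ time.

### A.1 Rounding

**Lemma A.1 (Low-cost directions).** *Let $b_1,\dots,b_f$ be vectors in a Hilbert space, let $\dim U\le r$, and suppose $f\ge2r+2$. Then some nonzero $z\in\mathbb R^f$ satisfies*

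$$\sum_jz_j=0\qquad\text{and}\qquad\Big\|\sum_jz_jb_j\Big\|^2\le2\sum_jz_j^2\operatorname{dist}(b_j,U)^2 .$$

*Proof.* Write the component of $b_j$ orthogonal to $U$ as $h_je_j$, with $h_j=\operatorname{dist}(b_j,U)$ and $\|e_j\|\le1$. The Gram matrix of the $e_j$ has trace at most $f$, so fewer than $f/2$ of its eigenvalues exceed $2$. Require that $(h_jz_j)_j$ be orthogonal to the corresponding eigenvectors, that $\sum_jz_jb_j\perp U$, and that $\sum_jz_j=0$. These are fewer than $f/2+r+1\le f$ linear constraints, and any nonzero solution works. ∎

**Lemma A.2 (Unbiased rounding).** *Let $\dim U\le r$ with $r\ge1$, and let $y^0\in[0,1]^n$ satisfy $\sum_jy_j^0\le r$. There is a random $y\in[0,1]^n$ with at most $4r$ nonzero entries such that $\mathbb Ey=y^0$, $\sum_jy_j=\sum_jy_j^0$, and*

$$\mathbb E\Big\|\sum_j(y_j-y_j^0)b_j\Big\|^2\le2\sum_jy_j^0(1-y_j^0)\operatorname{dist}(b_j,U)^2 .$$

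*Proof.* Start from $y^0$. While at least $2r+2$ coordinates lie in $(0,1)$, apply Lem. A.1 to those coordinates. Move along $z$ or $-z$ until another coordinate reaches $\{0,1\}$, choosing the sign so that the step has mean zero. The process ends within $n$ steps, with at most $r$ ones and $2r+1$ fractional coordinates. Martingale increments are orthogonal, so the left side is at most $2\sum_j\operatorname{Var}(y_j)\operatorname{dist}(b_j,U)^2$. Finally, $\operatorname{Var}(y_j)\le y_j^0(1-y_j^0)$. ∎

### A.2 Ridge Lewis weights

Fix $x_1,\dots,x_n\in\mathbb R^s$. Zero vectors receive weight zero and are omitted below. Let $\mathsf R_r(x)\triangleq\min_{\dim U\le r}\sum_j\operatorname{dist}(x_j,U)$. For positive $p$, define

$$\mathbf M_\lambda(p)\triangleq\lambda^2\mathbf I+\sum_jx_jx_j^\top/p_j,\qquad F_\lambda(p)_j\triangleq\big(x_j^\top\mathbf M_\lambda(p)^{-1}x_j\big)^{1/2}.$$

**Lemma A.3 (Properties of ridge Lewis weights).** *The map $F_\lambda$ is coordinatewise monotone and is a $\frac12$-contraction for the metric $\max_j|\log(p_j/p_j')|$. It therefore has a unique fixed point $\ell=\ell(\lambda)$. Define*

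$$\mathbf M\triangleq\mathbf M_\lambda(\ell),\qquad\mathbf H\triangleq\mathbf I-\lambda^2\mathbf M^{-1},\qquad\tau_i(\lambda)\triangleq\mathbf H_{ii},\qquad L(\lambda)\triangleq\sum_j\ell_j .$$

*Then the following hold.*

*(a) If $F_\lambda(p)\le p$, then $\ell\le p$. If $F_\lambda(p)\ge p$, then $\ell\ge p$.*

*(b) $L=\sum_i\tau_i$, each $\tau_i\in[0,1)$ is nonincreasing in $\lambda$, and $L$ is continuous in $\lambda$.*

*(c) $L(\lambda)\le r+\mathsf R_r(x)/\lambda$ for every $r\ge0$.*

*(d) $\mathsf R_r(x)\le\sqrt2\,\lambda L(\lambda)$ for every $r\ge2L(\lambda)$.*

*Proof.* Increasing $p$ decreases $\mathbf M_\lambda(p)$, which gives monotonicity. For $c\ge1$ we have $\mathbf M_\lambda(cp)\succeq\mathbf M_\lambda(p)/c$, so $F_\lambda(cp)\le\sqrt c\,F_\lambda(p)$. Together these give the contraction, as in Cohen & Peng (2015).

(a) The iterates starting from $p$ are monotone and converge to $\ell$.

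(b) Since $\mathbf H=\mathbf M^{-1}\sum_jx_jx_j^\top/\ell_j$, its trace is $\sum_j\ell_j^2/\ell_j=L$. Also $0\preceq\mathbf H\prec\mathbf I$. Now take $\lambda'\ge\lambda$ and $c=(\lambda/\lambda')^2$. Then $F_{\lambda'}(\ell)\le\ell$. Moreover $\mathbf M_{\lambda'}(c\ell)=\mathbf M/c$, so $F_{\lambda'}(c\ell)=\sqrt c\,\ell\ge c\ell$. By (a), $c\ell\le\ell(\lambda')\le\ell$, which proves continuity. It also gives $\mathbf M_{\lambda'}(\ell(\lambda'))/\lambda'^2\preceq\mathbf M/\lambda^2$, so $\mathbf H$ is nonincreasing in $\lambda$.

(c) Let $\mathbf\Pi$ project onto an optimal subspace. We have $\operatorname{tr}(\mathbf H\mathbf\Pi)\le r$ and $\|\mathbf M^{-1}x_j\|\le\ell_j/\lambda$. Therefore

$$\operatorname{tr}\big(\mathbf H(\mathbf I-\mathbf\Pi)\big)=\sum_j\frac{\langle(\mathbf I-\mathbf\Pi)x_j,\mathbf M^{-1}x_j\rangle}{\ell_j}\le\frac{\mathsf R_r(x)}\lambda .$$

(d) Let $U$ be spanned by the eigenvectors of $\mathbf M$ with eigenvalue above $2\lambda^2$. Each contributes more than $\frac12$ to $\operatorname{tr}\mathbf H$, so $\dim U\le2L$. Moreover, $\operatorname{dist}(x_j,U)^2\le2\lambda^2x_j^\top\mathbf M^{-1}x_j=2\lambda^2\ell_j^2$. ∎

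## B Proof of Thm. 1: Width characterizes thinning

### B.1 Lower bounds

Let $R=41m$ and $W=\mathsf W_R$, and assume $W>0$. Choose $R$ of the functions $a_j$ spanning a parallelepiped of maximal volume, which is positive. Each chosen function is at distance at least $W$ from the span of the other $R-1$. Indeed, some $a_j$ is at least that far from this span, and exchanging the two cannot increase the volume.

Let $v$ be uniform on $\{0,1\}^R$, and let $h=\sum_jv_ja_j$ over the chosen indices. Fix a set $J$ of $m$ chosen indices, list them first, and apply Gram–Schmidt. The $t$-th coordinate of $h$ equals $c_tv_t$ plus a function of $v_{t+1},\dots,v_R$, where $c_t\ge W$. Reveal $v_R,v_{R-1},\dots,v_{m+1}$ in turn. Each of the last $40m$ coordinates has magnitude at least $W/2$ with conditional probability at least $\frac12$. The number that do therefore dominates a $\mathrm{Binomial}(40m,\frac12)$ variable, and Hoeffding's inequality gives

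$$\mathbb P\big(\operatorname{dist}(h,\operatorname{span}\{a_j:j\in J\})^2<10m\cdot W^2/4\big)\le e^{-5m}.$$

There are at most $(41e)^m<e^{5m}$ sets $J$, so some $v$ avoids all of these events. Its support $S$ is nonempty, and every coreset of size $m$ in $S$ has error at least

$$\frac{\sqrt{2.5m}\,W}{41m}\ge\frac W{26\sqrt m}.$$

The bound on $\mathrm{Opt}^\infty_m$ follows because $\|\cdot\|_\infty\ge\|\cdot\|_{\mathbb Q}$ for every $\mathbb Q$.

### B.2 Upper bounds

We may assume $|S|>m$. Let $y_j^0=m/|S|$ for $j\in S$. Lem. A.2 with $b_j=a_j/m$ yields probability weights $w=y/m$ with mean squared error at most $2\mathsf W_m^2/m$. This proves the first upper bound.

For the second, fix $W>\mathsf W_m^\infty$ and $\eta>0$. Write $h_y=\sum_{j\in S}(y_j-y_j^0)a_j$, and let $y$ minimize

$$\Psi(y)\triangleq\log\sum_q\big(e^{\eta h_y(q)}+e^{-\eta h_y(q)}\big)-\eta^2W^2\|y\|^2$$

over $\{y\in[0,1]^S:\sum_jy_j=m\}$. Let $\mathbb Q(q)$ be proportional to $\cosh(\eta h_y(q))$. The second derivative of $\Psi$ in a direction $z$ is at most

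$$\eta^2\Big\|\sum_jz_ja_j\Big\|_{\mathbb Q}^2-2\eta^2W^2\|z\|^2 .$$

If $y$ had $2m+2$ fractional coordinates, Lem. A.1 would give a direction, feasible with both signs, that makes this negative. That contradicts minimality, so $y$ has at most $4m$ nonzero entries.

Now $\Psi(y)\le\Psi(y^0)\le\log(2N)$ and $\|y\|^2\le m$, so $\eta\|h_y\|_\infty\le\log(2N)+\eta^2W^2m$. With $\eta^2=\log(2N)/(W^2m)$, the weights $y/m$ have error at most $2W\sqrt{\log(2N)/m}$. Let $W\downarrow\mathsf W_m^\infty$ and use compactness. ∎

## C Proof of Thm. 2: Compressibility implies low rank

### C.1 Proof of the upper bound (2)

Let $U$ attain $\mathsf R_r$ and put $h_j=\operatorname{dist}(a_j,U)$. Define

$$p_j=\frac{h_j}{2\mathsf R_r}+\frac1{2n},\qquad y_j^0=\min(1,rp_j).$$

Apply Lem. A.2 with $b_j=v_ja_j/y_j^0$, and set $w_j=v_jy_j/y_j^0$. Then $\mathbb Ew=v$ and $|w_j|\le2n$. The mean squared error is at most $2\sum_jh_j^2/(rp_j)\le4\mathsf R_r^2/r$.

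### C.2 A hard distribution of values

**Lemma C.1 (Correlation with few subspaces).** *Let $g$ be a standard Gaussian vector. Consider a family, independent of $g$, of at most $K$ subspaces of dimension at most $m$. If a random vector $y$ always lies in one of them, then*

$$\mathbb E\langle g,y\rangle\le\sqrt{4\log K+2m}\;\big(\mathbb E\|y\|^2\big)^{1/2}.$$

*Proof.* Let $\Gamma$ be the largest norm of a projection of $g$ onto a member of the family, so that $\langle g,y\rangle\le\Gamma\|y\|$. Jensen's inequality and the chi-squared moment generating function give $e^{\mathbb E\Gamma^2/4}\le K2^{m/2}$. Apply Cauchy–Schwarz. ∎

Fix $k\ge1$ and assume $\mathsf R_{64k}>0$, since otherwise there is nothing to prove. Apply Lem. A.3 to the vectors $x_j=a_j$ in their finite-dimensional span. Projecting a subspace onto this span increases no distance to an $a_j$, so $\mathsf R_r(x)=\mathsf R_r$.

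By part (c) with $r=0$, $L(\lambda)\to0$ as $\lambda\to\infty$. By part (d), $L(\lambda)>32k$ for small $\lambda$. By continuity we may therefore fix $\lambda$ with $L\triangleq L(\lambda)=32k$. Part (d) then gives

$$\rho_{64k}\le\frac{\sqrt2\,\lambda L}{8\sqrt k}.\tag{6}$$

Let $u_j=\mathbf M^{-1/2}a_j$, so that $\|u_j\|=\ell_j$ and $\sum_ju_ju_j^\top/\ell_j\preceq\mathbf I$. Draw a standard Gaussian $g$ in the span, and set

$$v_j=\operatorname{sign}\langle g,u_j\rangle\in\{\pm1\},\qquad z=\sum_jv_ju_j .$$

For a unit vector $c$, Cauchy–Schwarz gives $\langle c,z\rangle^2\le(\sum_j\ell_j)(\sum_j\langle c,u_j\rangle^2/\ell_j)\le L$. Hence

$$\|z\|\le\sqrt L\qquad\text{and}\qquad\mathbb E\langle g,z\rangle=\sqrt{2/\pi}\,L\ge\sqrt{5kL}+0.4L,\tag{7}$$

where the last step uses $\sqrt{2/\pi}-\sqrt{5/32}>0.4$. Since $\mathbf M\succeq\lambda^2\mathbf I$, any approximation of $\sum_jv_ja_j$ with error $\varepsilon$ yields an approximation of $z$ with error at most $\varepsilon/\lambda$: project onto the span and apply $\mathbf M^{-1/2}$.

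### C.3 Proof of the unbiased bound (3)

Take $k=\lceil2m\log(en/m)\rceil$ and any $\varepsilon>\mathsf U_m$. Given $v$, use fresh randomness to draw an unbiased coreset $w$ of size $m$ with root-mean-square error at most $\varepsilon$. Let $y=\sum_jw_ju_j$, so that $\mathbb E[y\mid g]=z$.

The vector $y$ lies in one of $\binom nm$ subspaces of dimension at most $m$, and $4\log\binom nm+2m\le5k$. Lem. C.1 gives

$$\mathbb E\langle g,z\rangle=\mathbb E\langle g,y\rangle\le\sqrt{5k}\,\big(\sqrt L+\varepsilon/\lambda\big).$$

By (7), $0.4\lambda L\le\sqrt{5k}\,\varepsilon$. By (6), $\rho_{64k}\le(\sqrt{10}/3.2)\,\varepsilon\le\varepsilon$.

### C.4 Proof of the bit bound (4)

Let $k_t=2^tk$, and let $t^\star$ be the first index with $k_{t^\star}\ge n$. For $t<t^\star$, draw a $k_t$-bit set $\mathcal H_t$ as in Def. 3, independently of $g$, with error at most $\varepsilon_{k_t}+\gamma$ for a slack $\gamma>0$. Let $\mathcal H_{t^\star}$ consist of the exact answer functions. Only finitely many levels occur, so we may let $\gamma\downarrow0$ at the end, and we omit it.

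Let $z_t$ be the approximation of $z$ obtained from the best element of $\mathcal H_t$. Then $z_{t^\star}=z$ and $\mathbb E\|z_t-z\|^2\le\varepsilon_{k_t}^2/\lambda^2$. Given the sets $\mathcal H_t$, the vector $z_0$ lies on one of $2^k$ lines, and $z_{t+1}-z_t$ lies on one of $2^{3k_t}$ lines. Apply Lem. C.1 to each term of $z=z_0+\sum_{t<t^\star}(z_{t+1}-z_t)$. Since $\varepsilon_{k_{t+1}}\le\varepsilon_{k_t}$,

$$\mathbb E\langle g,z\rangle\le\sqrt{5k}\Big(\sqrt L+\frac{\varepsilon_k}\lambda\Big)+\sum_{t\ge0}\sqrt{11k_t}\,\frac{2\varepsilon_{k_t}}\lambda .$$

As $\sqrt5+2\sqrt{11}<9$, (7) gives $0.4\lambda L\le9\sqrt k\sum_t2^{t/2}\varepsilon_{k_t}$. Substituting into (6) and using $9\sqrt2/3.2<4$ proves (4). ∎

## D Proof of Thm. 3: Quality of PilotThin

Let $\mathbf X\in\mathbb R^{s\times n}$ be the pilot matrix, with columns $x_j$. Let $\mathbf X^+$ be $\mathbf X$ with the new profile $a=a(q)$ appended as row $s+1$. In this appendix $a_j$ denotes the number $a_j(q)$. A superscript $+$ marks the quantities of Lem. A.3 for the columns of $\mathbf X^+$. We assume $\|\mathbf V\|_{2,\infty}\le1$.

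### D.1 Stability

**Lemma D.1 (Stability under a new query).** *Fix $\lambda>0$ and let $\tau=\tau^+_{s+1}(\lambda)$. Then*

$$\ell\le\ell^+\qquad\text{and}\qquad\sum_j(\ell_j^+-\ell_j)\le\tau .\tag{8}$$

*If $\tau\le\frac12$, then $a=\mathbf X^\top c+e+f$ for vectors $c$, $e$ and $f$ such that $e_j=0$ whenever $\ell_j=0$,*

$$\lambda^2\|c\|^2+\sum_je_j^2/\ell_j\le4\lambda^2\tau,\qquad\text{and}\qquad\|f\|_1\le2\lambda\tau .\tag{9}$$

*Proof.* The matrix $\mathbf M_\lambda(\ell^+)$ is the leading $s\times s$ block of $\mathbf M^+$. For $y^+\in\mathbb R^{s+1}$ with leading part $y$,

$$y^{+\top}(\mathbf M^+)^{-1}y^+=\max_{u}\big(2u^\top y^+-u^\top\mathbf M^+u\big)\ge y^\top\mathbf M_\lambda(\ell^+)^{-1}y,\tag{10}$$

as one sees by restricting to $u_{s+1}=0$. Taking $y^+=x_j^+$ gives $F_\lambda(\ell^+)\le\ell^+$, so $\ell\le\ell^+$ by Lem. A.3(a).

It follows that $\mathbf M_\lambda(\ell^+)^{-1}\succeq\mathbf M^{-1}$. Taking $y^+$ in (10) to be the $i$-th basis vector now gives $\tau_i^+\le\tau_i$ for every $i\le s$. By Lem. A.3(b),

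$$L^+=\tau+\sum_{i\le s}\tau_i^+\le\tau+L,$$

which proves (8).

For (9), ignore the zero columns of $\mathbf X^+$, on which $a$, $e$ and $f$ vanish. Let $\mathbf B=\mathbf X^+\operatorname{diag}(\ell^+)^{-1/2}/\lambda$, with first $s$ rows $\mathbf B_0$ and last row $b^\top$. Then $\mathbf H^+=\mathbf B(\mathbf I+\mathbf B^\top\mathbf B)^{-1}\mathbf B^\top$, so the Sherman–Morrison formula gives

$$\frac\tau{1-\tau}=b^\top(\mathbf I+\mathbf B_0^\top\mathbf B_0)^{-1}b=\min_c\big(\|c\|^2+\|b-\mathbf B_0^\top c\|^2\big).$$

For the minimizer $c$, the vector $h=a-\mathbf X^\top c$ thus satisfies $\lambda^2\|c\|^2+\sum_jh_j^2/\ell_j^+\le2\lambda^2\tau$.

Let $J=\{j:\ell_j^+>2\ell_j\}$, let $f$ be the restriction of $h$ to $J$, and let $e=h-f$. Outside $J$ we have $1/\ell_j\le2/\ell_j^+$, which gives the first bound in (9). By (8), $\sum_{j\in J}\ell_j^+\le2\tau$. Cauchy–Schwarz then gives $\|f\|_1^2\le2\tau\cdot2\lambda^2\tau$. ∎

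### D.2 Error for a fixed query

**Lemma D.2 (Sampling error).** *Fix $\mathbf X$, $a$, $\lambda$ and $p$ with $\ell\le p\le64\ell$ and $\sum_jp_j\le320r$, and suppose $\tau\le\frac12$. Over the draw of $(\xi,\xi')$, there is an event $\mathcal E'$ of probability at least $1-2\delta-6\tau$ such that*

$$\mathbb E_{\mathcal E'}\Big\|\sum_ja_j(\widetilde V_j-V_j)\Big\|^2\le C\lambda^2\tau .$$

*Proof.* Write $\mathbf M_p=\mathbf M_\lambda(p)$. The proof of Lem. A.3 gives $F_\lambda(p)\le F_\lambda(64\ell)\le8\ell\le8p$. Hence, for $0<\theta_j<1$, the matrix

$$\mathbf M_p^{-1/2}\,\big(\xi_jx_jx_j^\top/p_j\big)\,\mathbf M_p^{-1/2}$$

has norm at most $64/\kappa$. The other summands of $\widehat{\mathbf M}$ are deterministic and can be split into pieces obeying the same bound. Since $\mathbb E\widehat{\mathbf M}=\mathbf M_p$, the matrix Chernoff bound gives $\widehat{\mathbf M}\succeq\mathbf M_p/2$ with probability at least $1-se^{-\kappa/512}=1-\delta$.

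Take $(c,e,f)$ from Lem. D.1, and define

$$Y=\sum_j\xi_j|f_j|,\qquad Y'=\sum_j(1+\xi_j')|f_j| .$$

By (9), $\mathbb EY\le2\lambda\tau$ and $\mathbb EY'\le4\lambda\tau$. Let $\mathcal E_1=\{\widehat{\mathbf M}\succeq\mathbf M_p/2,\ Y\le\lambda\}$, which depends only on $\xi$. Let $\mathcal E'$ be the event that $\mathcal E_1$ holds, $Y'\le\lambda$, and the algorithm passes its size check. The size check fails with probability at most $e^{-640\kappa r}\le\delta$. With Markov's inequality, this gives $\mathbb P(\mathcal E')\ge1-2\delta-6\tau$.

Let $\hat c=\widehat{\mathbf M}^{-1}\sum_j\xi_ja_jx_j/p_j$. Substituting the definition of $\widetilde V_j$ shows that, on $\mathcal E'$, the error equals

$$\sum_j(\xi_j'-1)\big(a_j-\langle x_j,\hat c\rangle\big)V_j=\underbrace{\sum_j(\xi_j'-1)\big(\langle x_j,c-\hat c\rangle+e_j\big)V_j}_{\Delta_1}+\underbrace{\sum_j(\xi_j'-1)f_jV_j}_{\Delta_2}.$$

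Since $\|\Delta_2\|\le Y'$, we have $\mathbb E_{\mathcal E'}\|\Delta_2\|^2\le\lambda\,\mathbb EY'\le4\lambda^2\tau$.

The terms of $\Delta_1$ with $p_j=0$ vanish. Given $\xi$, the others are independent and centered, and $\operatorname{Var}(\xi_j')\le1/p_j$. Therefore

$$\mathbb E\big[\|\Delta_1\|^2\mid\xi\big]\le2\|\hat c-c\|_{\mathbf M_p}^2+2\sum_je_j^2/p_j .\tag{11}$$

It remains to bound $\hat c-c$. We have

$$\widehat{\mathbf M}(\hat c-c)=\Big(-\lambda^2c+\sum_j\xi_je_jx_j/p_j\Big)+\sum_j\xi_jf_jx_j/p_j .$$

For any $u$, Cauchy–Schwarz bounds the inner product of $u$ with the parenthesized term by $\|u\|_{\widehat{\mathbf M}}\,(\lambda^2\|c\|^2+\sum_j\xi_je_j^2/p_j)^{1/2}$. On $\mathcal E_1$ we also have $\|x_j\|_{\widehat{\mathbf M}^{-1}}\le8\sqrt2\,p_j\le12p_j$. Thus, on $\mathcal E_1$,

$$\frac{\|\hat c-c\|_{\mathbf M_p}}{\sqrt2}\le\|\hat c-c\|_{\widehat{\mathbf M}}\le\Big(\lambda^2\|c\|^2+\sum_j\xi_je_j^2/p_j\Big)^{1/2}+12Y .$$

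Now (9), $p\ge\ell$ and $\mathbb E_{\mathcal E_1}Y^2\le\lambda\,\mathbb EY\le2\lambda^2\tau$ give $\mathbb E_{\mathcal E_1}\|\hat c-c\|_{\mathbf M_p}^2\le C\lambda^2\tau$. By (11) and (9), $\mathbb E_{\mathcal E'}\|\Delta_1\|^2\le\mathbb E_{\mathcal E_1}\|\Delta_1\|^2\le C\lambda^2\tau$. ∎

### D.3 Runtime and size

Fix $\lambda=\lambda_t$, and recall that $\lambda_0=\sum_j\|x_j\|$. Clearly $\ell_j\le\|x_j\|/\lambda$. For a lower bound, let $\mu=\min_j\ell_j/\|x_j\|$ over the nonzero columns. The largest eigenvalue of $\mathbf M$ is at most $\lambda_0^2+\lambda_0/\mu$. The fixed-point equation then gives $\mu^2\lambda_0^2+\mu\lambda_0\ge1$, so $\mu\ge1/(2\lambda_0)$. The starting point $p_j=\|x_j\|/\lambda$ is therefore within distance $(t+1)\log2$ of $\ell$ in the metric of Lem. A.3.

The numbers $F_\lambda(p)_j^2/p_j$ are leverage scores of the matrix obtained by stacking the rows $x_j^\top/\sqrt{p_j}$ on $\lambda\mathbf I$. So $F_\lambda(p)$ can be estimated within a factor of $2$ in $\widetilde O(ns+s^\omega)$ time. One approximate iteration takes a distance $D$ to at most $D/2+\log2$. After $O(\log(t+2))$ iterations the distance is at most $\log8$, and multiplying by $8$ gives $\ell\le p^t\le64\ell$.

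We choose the failure probabilities so that all of these estimates succeed with probability at least $1-\delta$. Forming and inverting $\widehat{\mathbf M}$ takes $\widetilde O(s^\omega)$ time. The remaining steps take $\widetilde O(nsd)$ time because $s\le n$. The size check leaves at most $1920\kappa r\le Cr\log(r/\delta)$ nonzero rows.

### D.4 Averaging over the queries

If $\mathbf X=0$, the error vanishes unless row $s+1$ is the only nonzero row of $\mathbf X^+$. By exchangeability, that has probability at most $1/(s+1)\le\delta$. From now on assume that $\mathbf X\ne0$ and that the estimates of App. D.3 succeed.

**Bounding $\tau$.** For $i\le s+1$, define

$$\tau_i^\star\triangleq\sup\{\tau_i^+(\lambda'):\lambda'>0,\ L^+(\lambda')\le321r\}.$$

All the $\tau_i^+$ are nonincreasing in $\lambda'$ and sum to $L^+$, so $\sum_i\tau_i^\star\le321r$. The chosen $\lambda$ has $L(\lambda)\le\sum_jp_j\le320r$, and (8) gives $L^+(\lambda)\le321r$. Hence $\tau\le\tau^\star_{s+1}$.

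The rows of $\mathbf X^+$ are exchangeable, and permuting them permutes the $\tau_i^\star$. So, for every nonnegative symmetric function $\Phi$ of the $s+1$ queries,

$$\mathbb E[\Phi\,\tau_{s+1}^\star]\le\frac{321r}{s+1}\,\mathbb E\Phi .\tag{12}$$

In particular, $\mathbb E\tau^\star_{s+1}\le321\delta$.

**Bounding $\lambda$.** Let $U$ be an optimal $r$-dimensional subspace for the truncated profiles. Let $h_j$ be the component of the function $a_j(\cdot)\mathbf 1_G$ orthogonal to $U$. With $q_{s+1}=q$, define the symmetric function

$$\Lambda\triangleq\sum_j\Big[\Big(\sum_{i\le s+1}h_j(q_i)^2\Big)^{1/2}+\zeta\|x_j^+\|\Big].$$

By Minkowski's inequality,

$$(\mathbb E\Lambda^2)^{1/2}\le\sqrt{s+1}\,\big(\sqrt r\,\rho_r(G)+\zeta\mathsf R_0\big).\tag{13}$$

The expected number of pilots outside $G$ is at most $r$. Hence fewer than $3r$ lie outside $G$, except with probability $e^{-r}\le\delta$. In that case $\mathbf X$ is almost surely the sum of a matrix of rank at most $r$, a matrix with fewer than $3r$ nonzero rows, and $(h_j(q_i))_{ij}$. Thus $\mathsf R_{4r}(x)\le\Lambda$.

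If the algorithm selects the last grid point, then $\lambda\le\zeta\lambda_0/r\le\Lambda/r$. Otherwise the next grid point failed the test, so Lem. A.3(c) gives

$$5r<L(\lambda/2)\le4r+2\Lambda/\lambda .$$

In both cases $\lambda\le2\Lambda/r$.

**Conclusion.** Let $\mathcal E$ be the event that either $\mathbf X^+=0$ or all of the following hold:

- $\mathbf X\ne0$ and the estimates of App. D.3 succeed;
- fewer than $3r$ pilots lie outside $G$;
- $\tau\le\frac12$ and the event $\mathcal E'$ of Lem. D.2 occurs.

Markov's inequality and Lem. D.2 give $\mathbb P(\mathcal E^c)\le5\delta+8\,\mathbb E\tau^\star_{s+1}\le C\delta$. By Lem. D.2, (12) and (13),

$$\mathbb E_{\mathcal E}\Big\|\sum_ja_j(\widetilde V_j-V_j)\Big\|^2\le\frac C{r^2}\,\mathbb E[\Lambda^2\tau_{s+1}^\star]\le C\big(\rho_r(G)+\zeta\mathsf R_0\big)^2 .\qquad∎$$

## E Proof of Thm. 4: Quality of PilotThin attention

The pilots use $n\lfloor r/\delta\rfloor$ scores, and each output row uses $O(r\log(r/\delta))$ more. The cost bounds follow from Thm. 3.

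For query $i$, let

$$x=\sum_j\mathbf P_{ij}(\widetilde V_j-V_j),\qquad y=\sum_j\mathbf P_{ij}(\widetilde o_j-1).$$

Before projection, the estimate is $(T_i+x)/(1+y)$. Since $\|T_i\|\le1$, projection does not increase the error. If $|y|\le\frac12$, the error is at most $2(\|x\|+|y|)$. Otherwise it is at most $2\le4|y|$. In both cases $\|\widehat T_i-T_i\|\le4\|(x,y)\|$.

The rows of $\mathbf P$ have norm at most $1$, so $\mathsf R_0\le\sqrt n$ by Cauchy–Schwarz. Let $\widehat G$ contain the indices $i$ for which the event $\mathcal E$ of Thm. 3 occurs when $q=i$. The error bound now follows from Thm. 3 with precision $\zeta/\sqrt n$.

It remains to verify the four items. Note that $\rho_r(G)$ is nonincreasing in $r$ and that $\rho_r(G)\le\rho_r$.

1. This is (3) for the truncated profiles.
2. This is (5) for the truncated profiles, with $k=\lfloor r/64\rfloor\ge r/128$.
3. Take $U$ to be the column space of $\mathbf B$. Then $\mathsf R_r\le n^{-1/2}\sum_j\|(\mathbf P-\mathbf B)_{\cdot j}\|\le\|\mathbf P-\mathbf B\|_F$.
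4. Let $\phi$ be a feature map for $\exp(\langle\cdot,\cdot\rangle/\sqrt d)$, and suppose $n'$ keys obey the norm bound. Each row sum $Z_i$ of $\mathbf S$ is at least $n'e^{-\beta}$. For those keys, $\mathbf P_{ij}=\langle\phi(q_i)/Z_i,\phi(k_j)\rangle$ with $\|\phi(q_i)\|,\|\phi(k_j)\|\le e^{\beta/2}$. Apply (1) with dimension $\lceil r/2\rceil$, and add the other at most $\lfloor r/2\rfloor$ columns of $\mathbf P$ to $U$. This gives $\mathsf R_r\le e^{2\beta}\sqrt{2/r}$. ∎

## F Proof of Prop. 1: Score complexity

Let $V_j=\mathbf 1[j\le n/2]$, and divide the rows into $r$ groups of size $n/r$. For each group $g$, independently draw a hidden column $j_g$ uniformly from $[n/2]$. Mark each row independently with probability $8\delta\le\frac12$. Set every score to $1$, except that a marked row $i$ in group $g$ has a *planted* entry $\mathbf S_{ij_g}=n+1$. Then $\mathbf S$ has rank at most $r+1$. We have $T_i=\frac34$ for marked rows and $T_i=\frac12$ for the others.

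Let $t=n/(128\delta)$. The algorithm reads at most $rt/8$ entries, so at most $r/8$ groups receive more than $t$ reads.

Fix a group $g$, and condition on the other groups and on the algorithm's randomness. Consider the reference run in which every score in group $g$ equals $1$. Each of the first $\lfloor t\rfloor$ entries that this run reads in group $g$ is planted in the true matrix with probability at most $16\delta/n$. So none is planted, except with probability at most $1/8$. If none is planted and the true run makes at most $t$ reads in group $g$, the two runs coincide.

The outputs of the reference run do not depend on the marks in group $g$, and no output is at distance less than $\frac18$ from both $\frac12$ and $\frac34$. Each of its outputs in group $g$ therefore errs by at least $\frac18$ with probability at least $8\delta$, independently across rows. By the Chernoff bound, it makes at least $4\delta n/r$ such errors, except with probability $e^{-\delta n/r}\le1/e$.

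Summing over the groups, the expected number of errors in the true run is at least

$$\frac{4\delta n}r\cdot r\Big(1-\frac18-\frac18-\frac1e\Big)>\delta n .$$

Some fixed $\mathbf S$ attains at least this expectation. ∎
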